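# On the Spatial Reuse of Random-Order Greedy Link Scheduling in Large Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the spatial reuse of a greedy link schedule grows with the size of a wireless network. We place $N$ nodes uniformly at random in a disc, at a fixed density. We assume uniform power, path loss exponent $\beta>2$, no fading, and a Signal to Interference and Noise Ratio (SINR) threshold of at least one. We study two algorithms from the thesis of Gore: ConflictFreeLinkSchedule, and SINRGraphLinkSchedule with its links scanned in one uniformly random order.

If every link within communication range is scheduled, both algorithms have average schedule length $\Theta(N^{2/(\beta+2)})$ and average spatial reuse $\Theta(N^{\beta/(\beta+2)})$. If link lengths are limited to a fixed fraction, less than one, of the range, the exponents become $2/(\beta+4)$ and $(\beta+2)/(\beta+4)$. In both cases $O(\log^4N)$ slots suffice with high probability. The loss arises because distant transmitters drive the remaining tolerance of a single receiver towards zero, after which its slot can accept almost nothing.

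## 1 Introduction

### 1.1 Motivation

A link schedule divides the links of a wireless network among time slots, or colors, so that each receiver meets an SINR threshold. Gore [1] measures a schedule by its *spatial reuse*, the mean number of successful transmissions per slot. He proposes the ConflictFreeLinkSchedule (CFLS) and SINRGraphLinkSchedule (SGLS) algorithms; see also [2], [3]. Both admit a link to a slot whenever the exact SINR conditions permit it.

The simulations of these algorithms in [1] use up to 150 random nodes. The thesis suggests that the SINR graph approach may scale with the number of nodes, and leaves approximation bounds for future work.

We ask a more basic question. *If the area of the network is doubled at the same node density, does the spatial reuse double?* One expects so. Interference is summable over the plane when $\beta>2$, and greedy random packing with a finite exclusion range reaches a positive density [4]. We show that the answer is no, and we find the true order of growth.

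### 1.2 Review of Related Work

In [5], the authors analyze GreedyPhysical, a first-fit algorithm with a different link order and with acknowledgments. For uniformly random nodes, they prove a polynomial upper bound on its approximation factor. Such a bound does not tell us whether a polynomial loss actually occurs. In [6], links whose length is close to the communication range are identified as a source of difficulty.

In [7], [8], the authors obtain logarithmic approximation factors for arbitrary networks. Their algorithms sort the links by length and use admission tests stricter than the SINR condition.

The earlier lower bounds known to us use specially constructed networks. In [9], first-fit in order of increasing length is shown to lose a logarithmic factor. In [10], greedy maximal scheduling is shown to have zero throughput in the worst case. Closest in mechanism is [11], which constructs collinear networks in which a nearly saturated pair of stations blocks all others. Here we show that near-saturation develops by itself, slot after slot, when the network and the order are both random.

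### 1.3 Overview and Contributions

Let $d\le 1$ be the maximum link length, in units of the communication range. For the model and algorithms of Section 2, Theorem 6.2 gives the following orders of growth.

| Links scheduled | Average schedule length | Average spatial reuse | Spatial reuse for $\beta=4$ |
|---|---|---|---|
| $d=1$, as in [1] | $\Theta(N^{2/(\beta+2)})$ | $\Theta(N^{\beta/(\beta+2)})$ | $\Theta(N^{2/3})$ |
| fixed $d<1$ | $\Theta(N^{2/(\beta+4)})$ | $\Theta(N^{(\beta+2)/(\beta+4)})$ | $\Theta(N^{3/4})$ |

The optimal length is polylogarithmic, so this also determines the average approximation factors up to a polylogarithmic factor. We know of no earlier polynomial lower bound for a first-fit SINR scheduler on uniformly random networks.

Section 2 fixes the model and Section 3 explains the exponents informally. Sections 4 and 5 prove the upper and lower bounds. Section 6 compares them with the optimum, and Section 7 concludes.

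## 2 System Model

### 2.1 Network

Fix $\beta>2$, a threshold $\gamma_c\ge1$, a density $\lambda>0$ and $d\in(0,1]$. Nodes $1,\dots,N$ are independent and uniform in a disc $\mathbb D$ of area $N/\lambda$. All nodes use power $P$, and the noise power is $N_0$. The unit of length is the communication range $(P/N_0\gamma_c)^{1/\beta}$.

A *link* $\ell$ is an ordered pair of distinct nodes at distance at most $d$. Every link must be scheduled once. Let:

$$
\begin{aligned}
x_\ell,\ y_\ell&=\text{transmitter and receiver of }\ell,\\
\deg(v)&=\text{number of other nodes within distance } d \text{ of } v,\\
I_S(y)&=\textstyle\sum_{k\in S}|x_k-y|^{-\beta},\\
b(s)&=(s^{-\beta}-1)/\gamma_c,\\
b_\ell&=b(|x_\ell-y_\ell|),\ \text{the budget of }\ell .
\end{aligned}
$$

The *slack* of $\ell$ in $S$ is $b_\ell-I_{S\setminus\{\ell\}}(y_\ell)$. It is nonnegative exactly when the SINR at $y_\ell$ is at least $\gamma_c$. A set is *feasible* if its links share no nodes and all slacks are nonnegative. A schedule that partitions the $e$ links into $C$ feasible sets has spatial reuse $\sigma=e/C$ (zero if $e=0$).

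In a feasible set, the *guard disc* of $\ell$ is the open disc with center $y_\ell$ and radius $(\text{slack})^{-1/\beta}$. A new link $k$ can join a feasible set $S$ if and only if:

1. it shares no node with $S$;
2. $x_k$ lies outside every guard disc of $S$;
3. $I_S(y_k)\le b_k$.

Guard discs only grow as links are added.

A link with budget $b$ has squared length $(1+\gamma_cb)^{-2/\beta}$, which has bounded derivative in $b\ge0$. Hence, for a fixed receiver, a uniform transmitter and a set $E$ of measure $|E|$,

$$
\Pr(\text{they form a link with budget in }E)=O(|E|/N).\tag{1}
$$

### 2.2 Algorithms

*First-fit* scans the links in some order and gives each one the least color that it can join.

**CFLS** splits the undirected link graph into forests $F_1,F_2,\dots$ by successive breadth first searches. Each $F_m$ spans every component of the graph that remains after removing the earlier forests. The searches use only the graph and the node indices. Each forest is oriented once away from its roots and once towards them. First-fit processes these oriented graphs in turn, starting with an orientation of $F_1$. Within an oriented graph, links are ordered by the labels of their child vertices. The labeling is uniformly random and independent of the network.

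**SGLS** fills one color at a time. It picks a random uncolored link, then adds each uncolored link that keeps the color feasible. The scanning order is left open in [1]. We draw one uniformly random order of all links, and use it both for the first link of each color and for the scan. SGLS is then first-fit in that order. Its strict inequalities make no difference, since ties have probability zero.

### 2.3 Notation

Put $q=1$ if $d=1$, and $q=2$ if $d<1$. Define

$$
a=\frac{2}{\beta+2q}<\frac12,\qquad \rho=N^{-a},\qquad\text{so that}\quad N\rho^{\,q+\beta/2}=1.\tag{2}
$$

For a small constant $\eta>0$, let

$$
L=\log N,\quad \delta=(\beta+2)\eta,\quad w=\rho N^{\eta},\quad h=w^{-1/2}N^{-\eta},\quad H=N^{1/2-\delta}.
$$

Write $f\ll g$ if $f/g=O(N^{-c})$ for some $c>0$. We fix $\eta$ so small that

$$
\begin{gathered}
1\ll h\ll\rho^{-1/2}\ll H,\qquad h^{-\beta}\ll w\ll1,\qquad h^{-\beta-1}\ll\rho^{\beta/2},\\
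NH^{-\beta}\ll1,\qquad N^{2a+\beta\delta}\ll N^{1-\eta}.
\end{gathered}\tag{3}
$$

This is possible because $h\ll\rho^{-1/2}$ for all $\eta>0$, and the other relations hold at $\eta=0$.

Constants may depend on $\beta,\gamma_c,\lambda,d$, and $N$ is taken large. *With high probability* means with probability $1-O(N^{-5})$. A *unit square* or *$h$-square* is a cell of a fixed grid of that side.

Some estimates are proved for the *Poisson network*, in which the number of nodes is Poisson with mean $N$. Conditioning on exactly $N$ nodes multiplies a failure probability by at most $O(\sqrt N)$.

A link of a feasible set is *big* if its guard radius is at least $h$. A nonempty feasible set is *live* if all its guard radii are less than $H$, and *dead* otherwise. Each added link consumes at least $(\operatorname{diam}\mathbb D)^{-\beta}$ of every slack. So the number of further links that a dead color can accept is at most

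$$
M=(\operatorname{diam}\mathbb D/H)^\beta=O(N^{\beta\delta}).\tag{4}
$$

## 3 Motivation for the Exponents

This section is heuristic and is not used in the proofs.

Suppose links are offered to a slot at unit rate per unit area, and consider a guard disc of radius $R$. After time of order $R^{-2}$, a transmitter is accepted at a distance between $R$ and $2R$ from its center. It consumes a constant fraction of the slack, so $R$ grows by a constant factor. The waiting times form a convergent series, and the disc covers the network in time $O(R^{-2})$.

If no other link refused anything, this slack would be a censored decreasing stable process of index $2/\beta$. Du, Toniazzi and Xu [12] proved that this process reaches zero in finite time.

A slack of $\rho^{\beta/2}$ should therefore close a slot in time $\rho$. By then the slot has about $N\rho$ links. If $d=1$, each has such a slack with probability about $\rho^{\beta/2}$. If $d<1$, it also needs a nearby interferer, which costs another factor $\rho$. Requiring one such link gives (2).

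A proof must also handle two interactions. Guard discs can shield one another from new transmitters, and earlier colors can take the links that would make a disc grow.

## 4 Upper Bound on the Schedule Length

Call the network *regular* if it has at most $2N$ nodes, each unit square has at most $L/9$ nodes, and each $h$-square $Q$ satisfies

$$
\sum_{\ell:\ x_\ell\in Q}\deg(y_\ell)^2\le c_0h^2 .
$$

A regular network has $O(N)$ links and maximum degree at most $L$. It stays regular when nodes are deleted.

**Lemma 4.1.** *For a large constant $c_0$, the network is regular with probability $1-N^{-\omega(1)}$.*

*Proof.* Use the Poisson network. The first two conditions follow from Poisson tail bounds. The contribution of a unit square to the sum has bounded mean and depends only on nodes within distance 2. Under the second condition it is at most $L^4$, so we may truncate it there. Split the unit squares meeting $Q$ into $O(1)$ classes with independent contributions. Hoeffding's inequality gives failure probability $\exp(-\Omega(h^2/L^8))$ for each $Q$. ∎

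A *$p$-sample* $X$ contains each link $\ell$ independently with probability $\min(1,p\deg(y_\ell)^2)$. We generate all samples from independent uniform marks on ordered pairs of nodes. The degree weights will be needed only for the later forests of CFLS.

A link $\ell\in X$ is *$\varepsilon$-critical* if

$$
0\le b_\ell-I_S(y_\ell)\le\varepsilon\tag{5}
$$

for some $S\subseteq X$, possibly empty, whose links share no node with $\ell$.

**Lemma 4.2.** *Let $\rho\le p\le w$ and $0\le\varepsilon\le p$. Let $W$ count the $\varepsilon$-critical links of a $p$-sample whose receivers lie in a given $h$-square. In both the original and the Poisson network,*

$$
E[W\mathbf 1_{\rm regular}]=O\big(h^2p^q(\varepsilon+p^{\beta/2})\big).
$$

*Proof.* Condition on the number of nodes, which may be assumed at most $2N$. Fix an ordered pair $\ell=(u,v)$. Let $y$ be the position of $v$, and let $G'$ be the network without $u,v$. Only regular $G'$ contribute.

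Restoring $u,v$ at most triples a positive degree. So the sampled links disjoint from $\ell$ belong to the $9p$-sample $X'$ of $G'$. Let $\nu(y)$ count the nodes of $G'$ within distance $d$ of $y$. For $\ell$ to be sampled, its mark must be at most $p(1+\nu(y))^2$. None of these objects depends on the position of $u$.

Call a link of $X'$ *near* if its transmitter is within $p^{-1/2}$ of $y$. Let $n$ be the number of near links, and let $F$ be the interference at $y$ from the other links of $X'$. If $\ell$ is $\varepsilon$-critical, then $b_\ell$ lies in one of $2^n$ intervals of length $F+\varepsilon$, one for each subset of the near links. By (1), this has probability $O(2^n(F+\varepsilon)/N)$ over the position of $u$.

Given $G'$ and $y$, the near links are independent of $F$. By regularity, a disc of radius $R\ge h$ contains on average $O(pR^2)$ transmitters of $X'$, counted with multiplicity. Since $p^{-1/2}\ge h$, summing over dyadic annuli gives

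$$
E\,2^n\le e^{En}=O(1),\qquad EF=O(p^{\beta/2}),\qquad \operatorname{Var}F=O(p^\beta).
$$

Thus $E[2^n(F+\varepsilon)]=O(\varepsilon+p^{\beta/2})$.

If $q=2$, then $b_\ell\ge b(d)>0$. Criticality therefore also requires $Z+F+\varepsilon\ge\min(1,b(d))$, where $Z=\sum_{k\text{ near}}\min(1,|x_k-y|^{-\beta})$. We may thus insert a factor $O(Z+F+\varepsilon)$. Put

$$
\Phi(y)=\sum_{k\text{ link of }G'}\deg_{G'}(y_k)^2\min(1,|x_k-y|^{-\beta}).
$$

We have $E[2^n\mathbf 1_{k\in X'}]\le2\Pr(k\in X')E\,2^n$ and $\varepsilon+p^{\beta/2}\le2p$. Hence

$$
E[2^n(F+\varepsilon)(Z+F+\varepsilon)]=O\big(p(\varepsilon+p^{\beta/2})(1+\Phi(y))\big).
$$

Node counts in unit squares have bounded moments and $\beta>2$. So, averaging over $G'$, we have $E[(1+\nu(y))^2(1+\Phi(y))]=O(1)$ uniformly in $y$. Finally, $y$ lies in the given square with probability $O(h^2/N)$, and there are $O(N^2)$ pairs. Multiplying these estimates proves the lemma. ∎

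We now define three properties of a set $X$ of links, with constants $K_0,K_1$.

* **(T1)** Each disc of radius $hL$ contains the transmitters of at most $K_0$ links of $X$.

Under (T1), the interference at any point from transmitters of $X$ at distance at least $h$ is at most $Ah^{-\beta}$, for a constant $A=A(K_0,\beta)$. Call $\ell\in X$ *fragile* if (5) holds with $\varepsilon=(A+1)h^{-\beta}$ and with all transmitters of $S$ within $h$ of $y_\ell$.

* **(T2)** Each disc of radius $HL$ contains the transmitters of at most $K_1$ fragile links.
* **(T3)** At most $K_1$ links of $X$ have budget at most $H^{-\beta}$.

A set with all three properties is *tame*. Subsets of tame sets are tame.

If $X$ is tame and $\ell$ is not fragile, then $\ell$ has slack greater than $h^{-\beta}$ in every feasible subset of $X$ containing it. Indeed, the transmitters within $h$ leave it more than $(A+1)h^{-\beta}$, and the rest consume at most $Ah^{-\beta}$. Hence *big links are fragile*.

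**Lemma 4.3.** *For suitable $K_0,K_1$, a $w$-sample is tame with probability $1-O(N^{-8})$.*

*Proof.* Use the Poisson network. If independent events have probabilities summing to $\mu$, at least $k$ of them occur with probability at most $\mu^k$. When $\mu\ll1$, a large constant $k$ makes this $O(N^{-11})$. For (T1) and (T2), it suffices to test $O(N)$ discs of twice the stated radius.

Given a regular network, the relevant sum for (T1) is $O(wh^2L^2)\ll1$. This fixes $K_0$ and $A$.

Whether an $h$-square contains the receiver of a fragile link depends only on nodes and marks within $h+3$ of it. The squares therefore split into 16 classes of independent events. By Lemmas 4.1 and 4.2 and by (2), the probabilities for squares meeting a disc of radius $2HL$ sum to

$$
O(H^2L^2w^qh^{-\beta})=O\big(L^2N^{-2\delta+(q+3\beta/2)\eta}\big)\ll1 .
$$

So only $O(1)$ of these squares contain such a receiver. By (T1), each accounts for at most $K_0$ links. This proves (T2).

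The same argument, applied to all squares, proves (T3). By (1) and (3), the sum of probabilities is now $O(NH^{-\beta})\ll1$. ∎

**Lemma 4.4.** *There is a constant $K$ such that, at any stage of first-fit in any order, a tame set contains at most $K$ live colors.*

*Proof.* List these colors in order as $S_1,\dots,S_m$. If $i<j$, no link $\ell\in S_j$ can join $S_i$.

Fix $\ell\in S_j$. For all but $K_0+K_1$ indices $i<j$, the set $S_i$ has no transmitter within $2h$ of $y_\ell$, and no fragile link with transmitter within $HL$ of $y_\ell$. Such an $S_i$ shares no node with $\ell$. Its guard discs miss $x_\ell$, since their radii are below $H$ for fragile links and below $h$ for the others. Therefore

$$
b_\ell<I_{S_i}(y_\ell)\le Ah^{-\beta},\tag{6}
$$

and $\ell$ is fragile. Thus, with $k=K_0+K_1+1$, every $S_j$ with $j>k$ consists of fragile links.

If $j>2k$, we can choose the index $i$ above with $i>k$. Then (T2) improves (6) to $b_\ell<I_{S_i}(y_\ell)=O((HL)^{-\beta})$, which is below $H^{-\beta}$. By (T3), $m\le2k+K_1$. ∎

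**Proposition 4.5.** *For both algorithms, $E[C]=O(N^a)$.*

*Proof.* Generate the random order from independent uniform numbers in $[0,1]$, attached to links for SGLS and to vertices for CFLS.

For SGLS, cut $[0,1]$ into $\lceil1/\rho\rceil$ equal intervals. For each orientation of the forest $F_m$ in CFLS, cut it into $\lceil1/(\rho m^2)\rceil$ equal intervals. Each interval defines a block of consecutively scanned links.

Both ends of an edge of $F_m$ have degree at least $m$, because each earlier forest also covers them. Also, distinct edges of a forest have distinct child vertices. Hence every block can be coupled to lie in a $\rho$-sample, and so in a $w$-sample. In a regular network only $m\le L$ occurs, which gives $O(1/\rho)$ blocks.

At the end of a block, every color opened during that block is contained in it. If the block is tame, at most $K$ of these colors are live. Each dead one contains an $H^{-\beta}$-critical link. By Lemma 4.2, the expected number of such links, on the regular event, is $O(N\rho^{q+\beta/2})=O(1)$.

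So each block opens $O(1)$ colors on average. The exceptional events contribute $o(1)$ in total, because $C\le N^2$. ∎

## 5 Lower Bound on the Schedule Length

Let $\mathcal L$ be the set of all links for SGLS, and the first oriented graph for CFLS. It suffices to count the colors used on $\mathcal L$. We realize its random order by letting the links of $\mathcal L$ *arrive* at independent exponential times of rate one.

### 5.1 Sites

We first identify small groups of nodes in which one receiver can be left unobserved until it is needed.

A *pattern* consists of $q$ links $\ell_i=(x_i,y_i)$. The receiver $y_1$ ranges over a region $V$, and each other node ranges over a small fixed disc. Let $g$ be the slack of $\ell_1$ in $\{\ell_1,\dots,\ell_q\}$. We require, for some constant $\kappa>0$ and all allowed positions:

* the only links among these nodes are the $\ell_i$ and their reverses;
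* if $y_1$ is uniform in $V$, then $g$ has density at least $\kappa$ on $[0,2\kappa]$;
* if $q=2$, the slack of $\ell_2$ in $\{\ell_1,\ell_2\}$ is at least $\kappa$.

For $q=1$, take $|x_1|\le1/10$ and $V=\{y:1/2\le|y-x_1|\le1\}$.

For $q=2$, note that $b(d)^{-1/\beta}>d$, because $\gamma_c\ge1$. Choose $u<d$ such that $u'=b(u)^{-1/\beta}>d$, and choose $u''>0$ small. Consider the points $x_1=-u$, $y_1=0$, $x_2=u'$, $y_2=u'+u''$ on the horizontal axis. Here the first requirement holds strictly, and $\ell_2$ has positive slack. Also $g=0$, and its gradient in $y_1$ is horizontal and nonzero. A small square $V$ about the origin, and much smaller discs about the other three points, therefore meet all the requirements.

Tile the plane by squares of constant side $D\ge8$, so large that the pattern lies within $D/4$ of the origin. A tile inside $\mathbb D$ is a *site* if its nodes form exactly the pattern, translated to its center, and $\ell_1,\dots,\ell_q\in\mathcal L$. We identify a site with its center $z$. Each $\ell_i$ is a two-node component of the graph.

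In the Poisson network, tiles inside $\mathbb D$ are sites independently, with a constant positive probability. For CFLS this needs a remark. The set $\mathcal L$ contains one direction of each two-node component. Exchanging the indices of its two nodes preserves the indexed graph, and so reverses the geometric direction chosen in that component only. Given the unindexed positions, these directions are therefore independent and uniform.

At time zero, reveal the sites, the role of each node in them, and all positions except those of the nodes $y_1$. This determines the graph and $\mathcal L$. Reveal $y_1$ when $\ell_1$ or its reverse arrives; until then it is *hidden*. Let $\mathcal F_t$ contain this information and all arrivals up to time $t$. First-fit is adapted to $\mathcal F_t$. Given $\mathcal F_t$, the hidden receivers are independent and uniform in their regions.

A site $z$ is *quiet* if all the links that have arrived, of whatever color, cause total interference at most $\min(2^{-\beta}\kappa,D^{-\beta})$ at $z$. Then none of its own links has arrived, and the interference at its nodes is at most $\kappa$. Since $b_{\ell_1}\ge g$, and $b_{\ell_2}\ge\kappa$ when $q=2$, we obtain:

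* **(Q)** When $\ell_i$ arrives at a quiet site, then with conditional probability at least $\kappa^2$ it can join every color whose guard discs miss $x_i$.

Let $X(t)$ be the set of links arriving in $[t-w/2,t]$.

**Lemma 5.1.** *There are positive constants $t_0,c_1,c_2$ such that, with high probability, the following hold for all $t\le t_0$:*

1. *the network has at most $c_2N$ links;*
2. *$X(t)$ is tame;*
3. *every $h$-square inside $\mathbb D$ contains at least $c_1h^2$ quiet sites.*

*Proof.* Item 1 follows from Lemma 4.1. For item 2, cover the time intervals in question by $O(1/w)$ intervals of length $w$. The arrivals in each can be coupled to lie in a $w$-sample, so Lemma 4.3 applies.

By Chernoff bounds and regularity, with high probability every $h$-square inside $\mathbb D$ has at least $2c_1h^2$ sites, and every $h$-square has the transmitters of at most $2c_0t_0h^2$ links arrived by time $t_0$. Since $\beta>2$, it follows that for every $h$-square $Q$,

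$$
\sum_{\text{sites }z\in Q}\ \sum_{k\text{ arrived}}\min(1,|x_k-z|^{-\beta})=O(t_0h^2),
$$

with a constant independent of $t_0$. Each site that is not quiet contributes at least a positive constant. A small $t_0$ therefore gives item 3. ∎

### 5.2 Lifetime of a Color

Let $T_j$ be the first time at which colors $1,\dots,j$ are all dead, with $T_0=0$. Color $j$ is *leading* during $[T_{j-1},T_j)$; it is then live or empty.

Let $\zeta$ be the earliest of the following: time $t_0$, the first failure of an item of Lemma 5.1, and the first moment at which some color has been leading for time $\rho L^2$. This is a stopping time.

**Lemma 5.2.** *At each time $t<\zeta$, every live color is contained in $X(t)$.*

*Proof.* Otherwise, take the least $s$ such that a color opened at time $s$ is still live at time $s+w/2<\zeta$. By minimality, all colors live at time $s$ lie in $X(s)$. By Lemma 4.4, there are at most $K$ of them.

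Throughout $[s,s+w/2]$, the index of the leading color is at most that of the chosen color. So the leading color is one of these $K$ colors. Hence $w/2\le K\rho L^2$, which is false for large $N$. ∎

Thus, before $\zeta$, the leading color satisfies (T1), and its big links satisfy the bound in (T2).

We use two standard facts about counting processes [13]. Suppose the intensity is at least $\mu$ between stopping times $s\le s'$. Then the probability that $s'>s+u$ and that fewer than $k$ events occur in $(s,s+u]$ is at most $\Pr(\mathrm{Poisson}(\mu u)<k)$. Also, $\mu E[s'-s]$ is at most the expected number of events in $(s,s']$. Both hold conditionally on $\mathcal F_s$.

**Lemma 5.3.** *There are constants $\Lambda,c_3>0$ such that, for every $j\le N^a$ and every stopping time $s\ge T_{j-1}$,*

$$
\Pr\big(\min(T_j,\zeta)\le s+\Lambda\rho\ \big|\ \mathcal F_s\big)\ge c_3 .
$$

*Proof.* Put $T=\min(T_j,\zeta)$ and $s_i=s+i\rho$. All assertions below concern times before $T$, since reaching $T$ earlier only helps.

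**Step 1: the dead colors stop competing.** Call a link $\ell_i$ of a site *exposed* if the site is quiet and $x_i$ lies outside all guard discs of some color less than $j$. After time $s$, the set of exposed links only shrinks.

By (Q), each exposed link enters a color less than $j$ at rate at least $\kappa^2$. By (4), those colors accept at most $jM=O(N^{a+\beta\delta})$ links after time $s$. By (3), this is $\ll\rho N^{1-\eta}$. So, except with probability $o(1)$, at most $N^{1-\eta}$ links are exposed at time $s_1$.

Call a site $z$ *good* if at time $s_1$:

* it is quiet and has no exposed link;
* for each $R=2^k\rho^{-1/2}\le\sqrt N$ with $k\ge0$, the sites within $R$ of $z$ have at most $R^2N^{-\eta/2}$ exposed links.

For a given $R$, each exposed link is counted by $O(R^2)$ sites. So the second condition excludes $O(N^{1-\eta/2}L)$ sites in all, and $\Omega(N)$ sites are good. From time $s_1$ on, every color less than $j$ refuses the links $\ell_i$ of a good site.

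**Step 2: color $j$ acquires a small slack.** Call a site $z$ *clear* if color $j$ has no transmitter from outside the site within $2h$ of $z$, and no big link with transmitter within $2H$ of $z$. By (T1) and (T2), all but $O(N/L^2)$ sites are clear at any time.

At a clear site, the guard discs of the outside links of color $j$ miss the pattern. The interference $I$ from those links satisfies

$$
I(z)\le Ah^{-\beta},\qquad |I(y)-I(z)|=O(h^{-\beta-1})\quad\text{for }|y-z|\le D/4.\tag{7}
$$

Call a site *ready* if it is good and clear, its receiver $y_1$ is hidden, and, when $q=2$, its link $\ell_2$ has color $j$. We claim that, except with probability $o(1)$, there are $\Omega(N\rho^{q-1})$ ready sites throughout $[s_2,s_3]$.

For $t\in[s_1,s_3]$, the arrivals since $s_1$ lie in $X(t)$, which has $o(N)$ members by (T1). So at each such time there are $\Omega(N)$ good, clear sites at which no link has arrived. This proves the claim for $q=1$.

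Let $q=2$. An arrival of $\ell_2$ at such a site receives color $j$, by (7). Except with probability $o(1)$, this happens at $\Omega(N\rho)$ sites during $[s_1,s_2]$. One of these sites can fail to be ready at a time in $[s_2,s_3]$ for only two reasons.

1. A second link with transmitter within $2h$ of it arrives during $[s_1,s_3]$. There are $O(Nh^2)$ pairs of a site and such a link. For each pair, both $\ell_2$ and that link arrive in this interval with probability at most $4\rho^2$. By Markov's inequality, $o(N\rho)$ sites are lost in this way, except with probability $o(1)$.
2. It is within $2H$ of the transmitter of a big link of color $j$. By Chernoff's bound, except with probability $o(1)$, every disc of radius $2H$ has $O(\rho H^2)$ sites whose $\ell_2$ arrives during $[s_1,s_2]$. By (T2), there are $O(N/(HL)^2)$ big links. So $O(N\rho/L^2)$ sites are lost in this way.

This proves the claim.

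Now let $\ell_1$ arrive at a ready site. The earlier colors refuse it, and it shares no node with color $j$. Its transmitter avoids all guard discs of color $j$; when $q=2$, the link $\ell_2$ would keep slack at least $\kappa-o(1)$. Its own slack would be $g-I(y_1)$.

Put $\varepsilon=\rho^{\beta/2}$. Since $y_1$ was hidden, $g-I(z)\in[\varepsilon/3,2\varepsilon/3]$ with probability at least $\kappa\varepsilon/3$. By (7) and (3), $\ell_1$ then joins color $j$ with slack at most $\varepsilon$. By (2), such events have total intensity $\Omega(N\rho^{q-1}\varepsilon)=\Omega(1/\rho)$.

Hence, with probability bounded away from zero, either $T\le s_3$, or at some time $s_*\le s_3$ color $j$ acquires a guard disc of radius at least $\rho^{-1/2}$ at a good site $z$.

**Step 3: color $j$ dies.** For $s_*\le t<T$, let $Y=Y(t)$ be the least number $2^k\rho^{-1/2}$, $k\ge0$, such that every guard disc of color $j$ meeting the disc $B(z,Y)$ has radius at most $Y/\Gamma$. Here $\Gamma$ is a large constant.

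Since all radii are below $H$, we have $Y\le2\Gamma H$. Since guard discs only grow, $Y(t)$ is nondecreasing. The guard discs meeting $B(z,Y)$ have centers within $2Y$ of $z$, so by (T2) at most $K_1$ of them belong to big links.

The disc from Step 2 rules out $k=0$. By minimality, some guard disc meeting $B(z,Y)$ has radius in $(Y/(2\Gamma),\,Y/\Gamma]$. Call all such discs *active*. They belong to big links, so there are between 1 and $K_1$ of them.

By item 3 of Lemma 5.1, $B(z,Y)$ contains the tiles of $\Omega(Y^2)$ quiet sites, with a constant independent of $\Gamma$. Among these sites:

* at most $Y^2N^{-\eta/2}$ have $\ell_1$ exposed, because $z$ is good;
* $O(Y^2/L^2)$ have $x_1$ in a guard disc of color $j$ of radius below $h$, by (T1);
* $O(K_1Y^2/\Gamma^2)$ have $x_1$ in the guard disc of a big link of color $j$.

For large $\Gamma$, there remain $\Omega(Y^2)$ sites. The earlier colors refuse their links $\ell_1$. So, by (Q), color $j$ receives links with transmitters in $B(z,Y)$ at intensity $\Omega(Y^2)$.

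Each such transmitter is within $3Y<6\Gamma R$ of the center of an active disc of radius $R$. It consumes at least a fraction $(6\Gamma)^{-\beta}$ of the corresponding slack, and so multiplies $R$ by at least a constant greater than one. While $Y$ is unchanged, active discs stay active, there are at most $K_1$ of them, and none can double its radius. Hence only $O(1)$ such links are received at each value of $Y$.

The expected time spent at the value $Y$ is therefore $O(Y^{-2})$, and

$$
E[T-s_*\mid\mathcal F_{s_*}]=\sum_{k\ge0}O(4^{-k}\rho)=O(\rho).
$$

Markov's inequality completes the proof. ∎

**Proposition 5.4.** *For both algorithms, $C=\Omega(N^a)$ with high probability.*

*Proof.* Let $\Delta_j=\min(T_j,\zeta)-\min(T_{j-1},\zeta)$. For $j\le N^a$, repeated use of Lemma 5.3 shows that $\Pr(\Delta_j>k\Lambda\rho)\le(1-c_3)^k$, conditionally on the past. So the variables $\Delta_j/(\Lambda\rho)$ are dominated by independent geometric variables.

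Take $J=\lfloor cN^a\rfloor$ with $c>0$ small. With probability $1-N^{-\omega(1)}$,

$$
\sum_{j\le J}\Delta_j<t_0\qquad\text{and}\qquad\max_{j\le J}\Delta_j<\rho L^2 .
$$

Together with Lemma 5.1, these inequalities exclude all three ways in which $\zeta\le T_J$ could occur. So $T_J<\zeta$, and colors $1,\dots,J$ are all nonempty. ∎

## 6 Comparison with the Optimal Schedule

The next lemma uses the standard technique of scheduling on a grid.

**Lemma 6.1.** *With high probability, the minimum schedule length $C^*$ is $O(L^4)$.*

*Proof.* Use the Poisson network. Put a link in class 0 if $b_\ell\ge1$, and in class $k\ge1$ if $2^{-k}\le b_\ell<2^{1-k}$. By (1), except with probability $O(N^{-6})$, no budget is below $N^{-7}$. So there are $O(L)$ classes.

For class $k$, use a grid of side $\lceil c_42^{k/\beta}\rceil$, and divide its cells into four groups by the parities of their coordinates. Assign each link to the cell of its transmitter, and choose at most one class-$k$ link from each cell of one group. The interference at a chosen receiver is $O(c_4^{-\beta}2^{-k})$. For a large constant $c_4$, the chosen set is feasible.

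By (1), a unit square contains a class-$k$ transmitter with probability $O(2^{-k})$. A cell therefore has $O(2^{2k/\beta-k})=O(1)$ such unit squares on average. Splitting the unit squares into $O(1)$ independent classes and applying Chernoff's bound, every cell has $O(L)$ of them, except with probability $O(N^{-6})$. In a regular network, each supplies at most $L^2$ links. Hence $O(L^3)$ slots suffice for each class. ∎

**Theorem 6.2.** *Fix $\beta>2$, $\gamma_c\ge1$, $\lambda>0$ and $d\in(0,1]$. Let $a=2/(\beta+2)$ if $d=1$, and $a=2/(\beta+4)$ if $d<1$. For the random network and either algorithm of Section 2,*

$$
E[C]=\Theta(N^a),\qquad E[\sigma]=\Theta(N^{1-a}).
$$

*Moreover, with probability $1-O(N^{-5})$,*

$$
C=\Omega(N^a),\qquad C^*=O(\log^4N),\qquad C/C^*=\Omega(N^a/\log^4N).
$$

*Proof.* Everything except the estimate for $\sigma$ follows from Propositions 4.5 and 5.4 and Lemma 6.1.

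By Lemma 5.1, $e=\Theta(N)$ with high probability. Proposition 5.4 and the trivial bound $\sigma\le N$ then give $E[\sigma]=O(N^{1-a})$. Conversely, $C\le2E[C]$ with probability at least $1/2$, which gives $E[\sigma]=\Omega(N^{1-a})$. ∎

## 7 Conclusions

On random networks of fixed density, CFLS and random-order SGLS have spatial reuse per node that tends to zero as a power of $N$. The forest decomposition of CFLS does not change the exponent. Removing the links near the communication range improves the exponent, but a polynomial loss remains. The cause is that the exact SINR test allows new links to consume nearly all the slack of an earlier receiver. The grid schedule of Lemma 6.1 leaves room for distant interference in advance, and attains spatial reuse $\Omega(N/\log^4N)$.

These results are asymptotic. We have not estimated the constants, and we make no claim about the network sizes simulated in [1]. The following questions remain open.

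1. Does $C/N^a$ converge, and to what limit?
2. What are the exponents for other link orders, such as that of GreedyPhysical [5], or for SGLS with a new random order in each slot?
3. Do the same exponents hold when the density grows like $\log N$, so that the network is connected? Our lower bound uses two-node components and does not cover this case.
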